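\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ts}{\theta^\star}
\newcommand{\tst}{\theta^{\star\top}}
\newcommand{\avg}[1]{\langle #1\rangle_T}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}

\title{High-dimensional estimation with minibatch SGD and averaging, without added noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online SGD needs about $d^{k^\star-1}$ samples to find the hidden direction of a Gaussian single-index model with information exponent $k^\star\ge3$. Wei, Damian and Lee showed that time-averaged Langevin dynamics needs only $d^{\lceil k^\star/2\rceil}$, or $d^{k^\star/2}$ with a second phase, and conjectured that the sampling noise of minibatch SGD can replace the injected noise. We prove that it can. For every link function in their class, multi-pass SGD with batch size one and a constant learning rate attains both rates, without logarithmic factors, once the averages are corrected for the quadratic variation of the path. For odd $k^\star$ equal to the generative exponent no correction is needed: the plain average of the iterates succeeds, as conjectured. Minibatch noise also carries signal of its own. Whenever the squared label has a nonzero second Hermite coefficient, the plain second moment of the iterates reveals the hidden direction from $d^{1+\varepsilon}$ samples, for any $\varepsilon>0$ and any $k^\star$.
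\end{abstract}

\section{Introduction}

In a Gaussian single-index model, the label depends on $x\sim\mathcal N(0,I_d)$ only through one projection $\ts\cdot x$. These models are a standard test of what gradient methods can learn. The cost of online SGD is set by the information exponent $k^\star$ of the link function, and equals $d^{k^\star-1}$ up to logarithms when $k^\star\ge3$ \citep{BGJ}. Smoothing the loss lowers it to $d^{k^\star/2}$, which matches the correlational statistical query lower bound \citep{DNGL}. Partial traces, homotopy and gradient averaging lead to the same exponent in tensor PCA \citep{HSSS,ADGM,BCR}. If the labels may be transformed, $k^\star$ is replaced by the generative exponent \citep{DPLB}. Gradient methods can exploit such transformations through repeated steps on a batch or through modified updates \citep{LOSW,ADK,TME,CWL}.

Our starting point is the theorem of Wei, Damian and Lee \citep{WDL}. They run high-temperature Langevin dynamics on the empirical loss. The process never leaves the equator $\{\theta\cdot\ts\approx0\}$, but its first moment (for odd $k^\star$) or second moment (for even $k^\star$) identifies $\ts$ once $n\gtrsim d^{\lceil k^\star/2\rceil}$. For odd $k^\star$, a second phase on fresh data reduces this to $d^{k^\star/2}$. Later work has concentrated on tensor PCA. Das and Schramm \citep{DS1,DS2} reach the algorithmic threshold for Glauber and Langevin dynamics with the same tensor in both phases. Khoury \citep{Kh} determines the optimal averaging time for cubic tensors at a fixed temperature.

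All of these dynamics are driven by external noise that is independent of the data. Wei, Damian and Lee conjecture that batch-size-one SGD, at a suitable learning rate, achieves the same rate without it \citep[Section 5.2]{WDL}. They identify two obstacles: time is discrete, and the noise depends on the same samples as the estimator. To our knowledge the question has remained open. We show the following.

\begin{theorem}[Main theorem (informal)]
Let $k^\star\ge3$. Run spherical SGD for polynomially many steps on $n$ samples, with batch size one, a constant learning rate and no added noise.
\begin{enumerate}
\item[(a)] For every link, a corrected average along the trajectory recovers $\ts$ when $n\gtrsim d^{\lceil k^\star/2\rceil}$. For odd $k^\star$, a short second phase brings the total to $O(d^{k^\star/2})$.
\item[(b)] If $k^\star$ is odd and equals the generative exponent, the plain average of the iterates recovers $\ts$ when $n\gtrsim d^{\lceil k^\star/2\rceil}$.
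\item[(c)] If $\E[y^2((\ts\cdot x)^2-1)]\ne0$, the plain second moment of the iterates recovers $\pm\ts$ when $n\ge d^{1+\varepsilon}$.
\end{enumerate}
\end{theorem}

One form of the conjecture is not settled here: whether the \emph{uncorrected} second moment works for all links with even $k^\star$. See Section~\ref{sec:disc}.

\section{Setup and Main Contributions}

\subsection{Notation}
The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. The norm $\|\cdot\|_F$ is the Frobenius (Hilbert--Schmidt) norm. We write $P_W$ for the orthogonal projection onto $W$, $P_\theta^\perp=I-\theta\theta^\top$, and $\mu$ for the uniform law on $S^{d-1}$. For a signed measure $\rho$, we set $\rho(f)=\int f\,d\rho$. We abbreviate $k=k^\star$, $m=\theta\cdot\ts$ and $x_\star=x\cdot\ts$.

The link is fixed and $d\to\infty$. The sample size $n$ and the number of steps $T$ are at most $d^D$ for an arbitrary fixed $D$. The symbols $O_P$ and $o_P$ denote bounds in probability over the data and the algorithm.

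\subsection{Setting}
We use the single-index model of \citep{WDL}. The samples $z_i=(x_i,y_i)$, $i\in[n]$, are i.i.d., with
\[
x\sim\mathcal N(0,I_d),\qquad y=\sigma(\ts\cdot x)+\xi,\qquad \xi\sim\mathcal N(0,1)\text{ independent of }x.
\]
\begin{assumption}
The functions $\sigma,\sigma',\sigma''$ are bounded, and $\E\sigma(Z)^2=1$ for $Z\sim\mathcal N(0,1)$.
\end{assumption}
\begin{definition}
Write $\sigma=\sum_l c_l\mathsf h_l$ in the orthonormal Hermite basis. The information exponent is $k=\min\{l\ge1:c_l\ne0\}$. The generative exponent is $\min\{l\ge1:\E[\mathsf h_l(x_\star)\mid y]\not\equiv0\}$.
\end{definition}
We take $k\ge3$ throughout, since for $k\le2$ online SGD already has nearly linear sample complexity. The negative spherical gradient of the correlation loss $1-y\sigma(\theta\cdot x)$, and its empirical mean, are
\[
g_z(\theta)=y\,\sigma'(\theta\cdot x)P_\theta^\perp x,\qquad b(\theta)=\frac1n\sum_{i=1}^n g_{z_i}(\theta).
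\]

\subsection{The Learning Algorithm}
\begin{algo}\label{alg}
Draw $\theta_0\sim\mu$. For $0\le t<T$, draw $i_t$ uniformly from $[n]$ and set
\[
g_t=g_{z_{i_t}}(\theta_t),\qquad N_t=\sqrt{1+\eta^2\|g_t\|^2},\qquad \theta_{t+1}=(\theta_t+\eta g_t)/N_t .
\]
Return the plain averages $\hat\theta=\frac1T\sum_{t<T}\theta_t$ and $\hat M=\frac1T\sum_{t<T}\theta_t\theta_t^\top$, and the corrected averages
\[
\hat u=\frac1{\eta T}\sum_{t<T}(N_t-1)\theta_{t+1},\qquad
\hat A=\frac\eta T\sum_{t<T}\big(\|g_t\|^2\theta_{t+1}\theta_{t+1}^\top-g_tg_t^\top\big).
\]
\end{algo}
The update is the one in the conjecture of \citep{WDL}. All four averages are functions of the iterates alone. The corrected ones measure time by squared step length, and $\hat A$ also subtracts the covariance of the steps. For isotropic noise the correction does nothing: if $g_tg_t^\top$ is replaced by $P_{\theta_t}^\perp$ and $\|g_t\|^2$ by $d-1$, then $\hat u$ and $\hat A$ become multiples of $\hat\theta$ and $d\hat M-I$, up to boundary terms.

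We describe the learning rate through
\[
\tau=1/(\eta^2d),
\]
which is roughly the number of steps needed to move a constant distance.

\subsection{Main Contributions}
\begin{itemize}
\item We obtain the single-index rates of \citep{WDL} for a discrete algorithm that reads one sample per step and injects no noise.
\item For odd $k$ equal to the generative exponent, we prove the conjecture for the original estimator $\hat\theta$.
\item We show that the anisotropy of minibatch noise lets $\hat M$ succeed far below $d^{k/2}$ samples for many links.
\end{itemize}

\section{Main Results}
Fix any $\gamma\in(0,1/8)$. The first two theorems need nothing beyond Assumption 1.

\begin{theorem}[Odd $k$]\label{thm:odd}
Let $k$ be odd, $\tau=d^\gamma$, $n\ge d^{k/2}$ and $T\ge d^{k+2}$. Then $\hat u\cdot\ts>0$ with probability $1-o(1)$, and
\[
\tan\angle(\hat u,\ts)=O_P\Big(\sqrt{d^{(k+1)/2}/n}\Big)+o_P(1).
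\]
\end{theorem}

At $n\asymp d^{k/2}$ this gives correlation at least of order $d^{-1/4}$. As in \citep{ADGM,DNGL,WDL}, that is enough for a warm start.

\begin{corollary}\label{cor:boost}
Let $k$ be odd and fix $\Delta,p\in(0,1)$. For large $d$, Algorithm~\ref{alg} followed by $O(\log d)$ normalized minibatch gradient steps from $\hat u/\|\hat u\|$ ends within distance $\Delta$ of $\ts$ with probability at least $1-p$. It uses $O_{\Delta,p}(d^{k/2})$ samples in total.
\end{corollary}

\begin{theorem}[Even $k$]\label{thm:even}
Let $k$ be even, $\tau=d^\gamma$, $n\ge d^{k/2}$ and $T\ge d^{k+2}$. The top eigenvector $v_1$ of $\hat A$ satisfies
\[
\sin\angle(v_1,\ts)=O_P\Big(\sqrt{d^{k/2}/n}\Big)+o_P(1).
\]
\end{theorem}

The plain average requires a smaller learning rate. We also require the two exponents to agree. This convention is adopted in \citep[Section 2.2.2]{WDL}, although the Langevin analysis there does not depend on it.

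\begin{theorem}[The plain average]\label{thm:plain}
Let $k$ be odd and equal to the generative exponent. Let $\eta=d^{\gamma-(k+1)/4}$, $n\ge d^{(k+1)/2}$ and $T\ge d^{C_0}$, where $C_0$ depends only on $k$ and $\gamma$. Then
\[
\big\|\hat\theta/\|\hat\theta\|-\ts\big\|=O_P\Big(\sqrt{d^{(k+1)/2}/n}\Big)+o_P(1),
\]
although $\max_{t\le T}|\theta_t\cdot\ts|\le d^{-1/4}$ with probability $1-o(1)$.
\end{theorem}

\begin{theorem}[The plain second moment]\label{thm:cov}
Let $\tau=d^\gamma$, $n\ge d^{1+2\gamma}$, $T\ge d^3$ and $\chi=\frac12\E[\sigma(Z)^2(Z^2-1)]$. Then
\[
\|d\hat M-I-\chi\,\ts\tst\|=o_P(1).
\]
In particular, the top eigenvector of $\hat M$ recovers $\pm\ts$ if $\chi>0$, and the bottom eigenvector does so if $\chi<0$.
\end{theorem}

Both signs occur for every $k$: take $\sigma$ supported outside, or inside, $[-1,1]$. The spike is that of the classical matrix $\E[y^2xx^\top]$ (see \citep{MM}), which SGD computes here through its own noise.

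\section{Overview of Proof Ideas}

\subsection{Ergodic Concentration}
Given the data, SGD is a Markov chain whose kernel $Q_n$ averages $n$ deterministic maps. We never prove that this chain mixes, and we do not approximate it by a diffusion. We choose a reference kernel $Q$ that does mix, with equilibrium $\pi$ and Green operator $G$, and put $V=Q_n-Q$. An approximate solution of the Poisson equation gives
\[
\frac1T\sum_{t<T}f(\theta_t)\approx\sum_{j<J}\pi\big((VG)^jf\big)+\frac1T\sum_{t<T}(VG)^Jf(\theta_t).
\]
This is a truncation of the classical perturbation series for Markov chains \citep{Sch}. Poisson equations are also used for averaged dynamics in \citep{DDB,WDL,DS2}.

\subsection{Analyzing the Remainder}
The function $(VG)^jf$ is a V-statistic of order $j$ in the data. Decoupling and symmetrization \citep{dlPG} show that each factor $VG$ gains a power of $d$, uniformly in $\theta$. This uniformity handles the dependence of $\theta_t$ on the data, and a constant $J$ gives any polynomial accuracy.

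\subsection{Recovery of $\ts$}
The corrected averages telescope into averages of $g_t$ and of $g_t\theta_t^\top+\theta_tg_t^\top$. For them we let $Q$ be the population chain. The term $j=0$ is then an averaged gradient, as in \citep{BCR,WDL}. For even $k$, the term $j=1$ is too large in Frobenius norm, and we use rotational symmetry to bound its operator norm.

For the plain average, $\tau$ is large and crude bounds on $VG$ fail. We let $Q$ be the chain in which labels are independent of inputs. Comparisons with signal-free dynamics also appear in \citep{DS2,Kh}. A smoothing estimate shows that a sample appearing once in a V-statistic costs $\sqrt\tau$ rather than $\tau$. We return to the true model by the second-moment computation behind low-degree lower bounds \citep{KWB,DPLB}, which here bounds the unwanted bias.

\section{Discussion}\label{sec:disc}

\subsection{The Uncorrected Second Moment}
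For even $k$, Theorem~\ref{thm:cov} proves the conjecture for the top eigenvector of $\hat M$ when $\chi>0$. When $\chi<0$, it shows that at this learning rate one must use the bottom eigenvector. When $\chi=0$, we prove recovery only for $\hat A$. Heuristically, $d\hat M$ then contains a signal of size $d^{-k/2}/\eta$ and a covariance fluctuation of size $\sqrt{d/n}$. At $n\asymp d^{k/2}$ this calls for $\eta\lesssim(nd)^{-1/2}$, which is outside the range of our expansion.

\subsection{Other Limitations}
Our bounds hold in probability, whereas \citep{WDL} state stretched-exponential failure probabilities. We have not optimized $T$, and we do not treat tensor PCA.

\appendix

\section{Preliminaries}

Let $L=d^\delta$ for a small $\delta>0$. We write $A\preceq B$ if $A=O(L^CB)$ with an exponent $C$ that does not depend on $\delta$. We choose $\delta$ last, so that each of the finitely many bounds $A\preceq d^{-c}B$ below gives $A=o(B)$.

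A quantity is \emph{negligible} if it is $O(d^{-p})$ for every $p$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. If $\|X\|_{L^p}\le C_pB$ for all $p$, then $|X|\le LB$ w.o.p. The variables we integrate have polynomially bounded moments, so events of negligible probability contribute negligibly to expectations.

A sample is \emph{good} if $|y|$, $|x_\star|$ and $|\|x\|-\sqrt d|$ are at most $L$. All $n$ samples are good w.o.p. Let $\cO_W$ be the group of orthogonal maps fixing $W$ pointwise, and let $\cO_\star$ be the stabilizer of $\ts$. In every theorem $d^c\le\tau\le d^C$. We put
\[
\omega=d^{-1/2}+\tau^{-1/2},\qquad t_0=\lceil\tau\log^2d\rceil,\qquad \avg f=\frac1T\sum_{t<T}f(\theta_t).
\]
Let $\Phi_z$ be the SGD update with sample $z$, and let $U_zh=h\circ\Phi_z$. The \emph{null law}, with expectation $\E_0$, keeps the marginals of $x$ and $y$ but makes them independent. The empirical, population and null kernels are
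\[
Q_n=\frac1n\sum_iU_{z_i},\qquad Q_\star=\E U_z,\qquad Q_0=\E_0U_z .
\]

\begin{lemma}\label{lem:basic}
Let $\theta,\theta'$ be unit vectors, $q=\theta\cdot\theta'$, $K(q)=\sum_{l\ge k}lc_l^2q^{l-1}$ and $\varsigma(u)=u\sigma'(u)$.
\begin{enumerate}
\item[(a)] We have $\bar g(\theta):=\E g_z(\theta)=K(m)(\ts-m\theta)$. For $\psi=\sigma',\sigma'',\varsigma$, the quantity $\E[\psi(\theta\cdot x)\psi(\theta'\cdot x)]$ is, respectively, $K(q)=O(|q|^{k-1})$, $K'(q)=O(|q|^{k-2})$ and $O(|q|^{k-2})$.
\item[(b)] If $\theta,\theta'$ are independent, $\dim W=O(1)$ and the law of $\theta$ is $\cO_W$-invariant, then $\E|q|^p\le C_p(\E\|P_W\theta\|^p\,\E\|P_W\theta'\|^p+d^{-p/2})$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), use $\E[\mathsf h_l(\theta\cdot x)\mathsf h_j(\theta'\cdot x)]=q^l1_{l=j}$, $\mathsf h_l'=\sqrt l\,\mathsf h_{l-1}$ and $u\mathsf h_l'=l\mathsf h_l+\sqrt{l(l-1)}\,\mathsf h_{l-2}$. For (b), note that given $P_W\theta$, the rest of $\theta$ has a uniform direction in $W^\perp$.
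\end{proof}

\begin{lemma}[Confinement]\label{lem:lyap}
Let $\theta_{t+1}=(\theta_t+\eta g_t)/N_t$, where the $g_t\perp\theta_t$ are random vectors. Fix a unit vector $e$ and $\varrho\ge d^{-1/2}$, and put $X_t=e\cdot\theta_t$, $Y_t=e\cdot g_t$. Suppose that, conditionally on the past,
\[
\E\|g_t\|^2\ge cd,\quad \E\|g_t\|^4\preceq d^2,\quad \E Y_t^2\le C,\quad \tau\eta^r\E|Y_t|^r\le C_r\varrho^r\quad(r\ge2),
\]
and that the drift condition $\tau\eta|\E Y_t|\le\varrho+o(1)|X_t|$ holds. Then for each even $p$ and large $d$,
\[
\|X_t\|_{L^p}\le e^{-c't/\tau}\|X_0\|_{L^p}+C_p\varrho ,
\]
with $c'>0$ independent of $p$. If the hypotheses hold only before a stopping time $S$, the bound holds for $X_t1_{t\le S}$.
\end{lemma}
\begin{proof}
Condition on the past and expand $X_{t+1}^p=N^{-p}(X+\eta Y)^p$. Taylor's formula gives $\E N^{-p}\le1-cp/(4\tau)$. Also $\eta|\E(N^{-p}-1)Y|\le p\eta^3\E\|g\|^2|Y|\preceq\eta/\tau$. Since $\eta=d^{-1/2}\tau^{-1/2}$, this term is at most $\varrho/\tau$. By Young's inequality,
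\[
\E X_{t+1}^p\le\Big(1-\frac{cp}{4\tau}+\frac{o(1)}\tau\Big)X^p+\frac{C_p}\tau\sum_{r=1}^p|X|^{p-r}\varrho^r
\le\Big(1-\frac{cp}{8\tau}\Big)X^p+\frac{C_p'\varrho^p}\tau .
\]
Iterate this bound, using $1_{t+1\le S}=1_{t<S}\le 1_{t\le S}$ in the stopped case.
\end{proof}

The lemma applies to $Q_0$ with $\varrho=d^{-1/2}$ and any $e$, because $\E_0Y=0$. When $\tau=d^\gamma$, it applies to $Q_\star$ with $\varrho=d^{-1/2}$ and either $e=\ts$ or $e\perp\ts$. Indeed, in both cases $|e\cdot\bar g|\le C|X|$, and $\tau\eta=o(1)$.

\begin{lemma}\label{lem:unif}
Let $n\ge d^{1+2\gamma}$. Then w.o.p., uniformly in $\theta$,
\[
\|b-\bar g\|+\Big\|\frac1n\sum_ig_{z_i}g_{z_i}^\top-\E g_zg_z^\top\Big\|\preceq\sqrt{d/n}.
\]
Given good data with this property, SGD satisfies the hypotheses of Lemma~\ref{lem:lyap}, with $\varrho=L\omega$ and any $e$, whenever $\tau\eta\|b(\theta_t)\|\le\omega$.
\end{lemma}
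\begin{proof}
For fixed unit $\theta,v$, the variable $v\cdot g_z1_{|y|\le L}$ is $O(L)$-subgaussian. Apply Bernstein's inequality to it and to its square, with failure probability $e^{-Ld}$. Then take a union bound over a net of pairs $(\theta,v)$ of polynomially small mesh. On good data all functions involved have polynomial Lipschitz constants, which gives the first claim. The second follows from the first, from $\E\|g_z\|^2\ge cd$ and $\|\E g_zg_z^\top\|\le C$, and from $\eta\|g_{z_i}\|\le CL\tau^{-1/2}$.
\end{proof}

We use the following consequence of the intrinsic-dimension matrix Bernstein inequality \citep[Theorem 7.3.1]{Tr}. The intrinsic dimension here is at most $2d$, so an infinite-dimensional range is allowed by taking limits of finite-rank projections.

\begin{lemma}\label{lem:bern}
Let $X_1,X_2,\dots$ be at most $n$ i.i.d. operators from $\R^d$ to a separable Hilbert space. Suppose $\|X_i\|\le B$ and $\|\E X_i^*X_i\|,\|\E X_iX_i^*\|\le\mathsf v$. Then $\|\sum_i(X_i-\E X_i)\|\le L(\sqrt{n\mathsf v}+B)$ w.o.p.
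\end{lemma}

\section{Ergodic Concentration}

Functions in this section take values in a Euclidean space, and matrices carry the Frobenius norm. The reference kernel $Q$ is either $Q_0$, or $Q_\star$ with $\tau=d^\gamma$. Define
\[
\pi=\mu Q^{t_0},\qquad G=\sum_{t<t_0}Q^t,\qquad V_z=U_z-Q,\qquad V=Q_n-Q=\frac1n\sum_iV_{z_i}.
\]
For $Q_0$ we have $\pi=\mu$. For $Q_\star$, the measure $\pi$ is $\cO_\star$-invariant. In both cases $\|V_zGh\|_\infty\le2t_0\|h\|_\infty$.

Call $h$ \emph{regular} if, for some constant $C$, we have $\|h\|_\infty\le d^C$, and $\|h(\theta)-h(\theta')\|\le d^C\|\theta-\theta'\|$ up to a uniformly negligible error.

\begin{lemma}[Mixing of the reference chain]\label{lem:mix}
If $h$ is regular, then so are $Q^th$ for $t\le t_0$ and $U_zh$ for good $z$. Moreover, $\|Q^{t_0}h-\pi(h)\|_\infty$ is negligible.
\end{lemma}
\begin{proof}
For good $z$, the map $\Phi_z$ has a polynomial Lipschitz constant. For the other claims, it suffices to couple two $Q$-chains so that, for $t\le t_0$,
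\begin{equation}\label{eq:couple}
\E\|\theta_t-\tilde\theta_t\|\le d^Ce^{-ct/\tau}\|\theta_0-\tilde\theta_0\|+\text{negligible}.
\end{equation}
We use the standard rotation coupling. Let $u,\tilde u$ be unit vectors in $\R^{d'}$, and let $O$ be the rotation in their plane with $Ou=\tilde u$. Let $u^+=u\cos\alpha+\zeta\sin\alpha$, where $\zeta\perp u$ is a uniform unit vector. Then
\begin{equation}\label{eq:rot}
\E_\zeta\|u^+-Ou^+\|^2=\Big(\cos^2\alpha+\frac{\sin^2\alpha}{d'-1}\Big)\|u-\tilde u\|^2 .
\end{equation}
A step of $Q_0$ has this form, with an angle whose law does not depend on the position and satisfies $\E\sin^2\alpha\ge c/\tau$. This gives \eqref{eq:couple} for $Q_0$.

For $Q_\star$, first use the same samples in both chains for $C\tau\log d$ steps. Normalization is $1$-Lipschitz outside the unit ball, $\bar g$ is $O(1)$-Lipschitz, and $\E\|g_z(\theta)-g_z(\tilde\theta)\|^2\le Cd\|\theta-\tilde\theta\|^2$. Each step therefore multiplies the mean squared distance by at most $1+C\eta+C/\tau\le1+C'/\tau$, and the total growth is polynomial. By Lemma~\ref{lem:lyap}, both chains then satisfy $|m|\le d^{-1/4}$ until time $t_0$, w.o.p.

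Next write $\theta=m\ts+\sqrt{1-m^2}\,u$ and $x=Z_1\theta+Z_2e+r\zeta$. Here $e=\sqrt{1-m^2}\,\ts-mu$, and $\zeta$ is a uniform unit vector orthogonal to $\ts$ and $u$. With $s=(\sigma(mZ_1+\sqrt{1-m^2}Z_2)+\xi)\sigma'(Z_1)$, one step is
\[
m^+=\frac{m+\eta sZ_2\sqrt{1-m^2}}{N},\qquad u^+=u\cos\alpha+\zeta\sin\alpha,\qquad \tan\alpha=\frac{\eta sr}{\sqrt{1-m^2}-\eta sZ_2m},
\]
where $N^2=1+\eta^2s^2(Z_2^2+r^2)$. Give both chains the same $(Z_1,Z_2,r,\xi)$, and take $\tilde\zeta=O\zeta$. Restrict to the event that, at all steps so far in this phase, $|m|,|\tilde m|\le d^{-1/4}$, $|Z_1|,|Z_2|,|\xi|\le L$ and $r\le2\sqrt d$. This event holds w.o.p. On it, $|\partial_m\alpha|\le1$ and
\[
|\partial_mm^+-1/N|\preceq\eta+d^{-1/4}/\tau,
\]
so the last difference is $o(1/\tau)$. Since $\E N^{-1}\le1-c/\tau$ and $\E\sin^2\alpha\ge c/\tau$, the restricted expectations $A_t$ of $|m_t-\tilde m_t|$ and $B_t$ of $\|u_t-\tilde u_t\|$ satisfy, by \eqref{eq:rot},
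\[
A_{t+1}\le(1-c/\tau)A_t,\qquad B_{t+1}\le(1-c/\tau)B_t+A_t .
\]
This gives \eqref{eq:couple}.
\end{proof}

\begin{lemma}[Expansion of time averages]\label{lem:exp}
Condition on good data, and let $f$ be regular; it may depend on the data. Fix $J$ and put $h_j=(VG)^jf$. Then
\[
\avg f=\sum_{j<J}\pi(h_j)+\avg{h_J}+\mathcal E,\qquad \|\mathcal E\|_{L^2}\le\frac{Ct_0}{\sqrt T}\sum_{j<J}\|h_j\|_\infty+\text{negligible}.
\]
\end{lemma}
\begin{proof}
We have $(I-Q_n)Gh_j=h_j-Q^{t_0}h_j-h_{j+1}$. Hence $\phi=G\sum_{j<J}h_j$ satisfies
\[
(I-Q_n)\phi=f-\sum_{j<J}Q^{t_0}h_j-h_J .
\]
The sum of the left side along the trajectory is $\phi(\theta_0)-\phi(\theta_T)$ plus a martingale with increments at most $2\|\phi\|_\infty$. Lemma~\ref{lem:mix} replaces $Q^{t_0}h_j$ by $\pi(h_j)$.
\end{proof}

\begin{lemma}[V-statistics]\label{lem:vstat}
Let $\{H_\theta(z_1,\dots,z_j)\}_{\theta\in\Theta}$ be a finite family of kernels, each with mean zero in every argument when the others are fixed. Let $\cP$ be a partition of $[j]$ with $s$ singletons. Let $S_\theta=n^{-j}\sum H_\theta(z_{i_1},\dots,z_{i_j})$, summed over the tuples whose pattern of equal indices is $\cP$. Let $M$ be the maximum of $\|H_\theta(z_{i_1},\dots,z_{i_j})\|$ over these tuples and over $\theta$. Then
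\[
\E\max_\theta\|S_\theta\|\le C_j\,n^{-j/2}(1+\log|\Theta|)^{s/2}\,\E M .
\]
\end{lemma}
\begin{proof}
Let $\cP$ have $\ell$ blocks, and color each $i\in[n]$ independently with a uniformly random block. The sum is $\ell^\ell$ times the expected sum over tuples in which the index of each block has that block's color. Given the colors, different blocks use independent samples. We may therefore symmetrize each singleton with independent signs, at a total cost of $2^s$.

Given the data, the result is a Rademacher chaos of order $s$. It has at most $n^s$ coefficients, each of norm at most $n^{\ell-s}M$. By hypercontractivity \citep[Chapter 3]{dlPG}, its $L^p$ norm is at most $p^{s/2}n^{\ell-s/2}M$. Take $p=2+\log|\Theta|$ and note that $\ell-s/2\le j/2$.
\end{proof}

\subsection{The Corrected Averages}
From here to the end of Appendix~\ref{app:even}, we take $Q=Q_\star$, $\tau=d^\gamma$, $n\ge d^{k/2}$ and $T\ge d^{k+2}$. In particular, $\tau\sqrt{d/n}\le d^{-1/8}$.

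\begin{lemma}\label{lem:path}
Let $\rho$ be obtained from $\mu$ by any number of $Q_\star$ steps, interleaved with $O(1)$ steps $U_z$ with good $z$. Then $\|m\|_{L^p(\rho)}\le C_pd^{-1/2}$, and $\|e\cdot\theta\|_{L^p(\rho)}\le C_pL\tau^{-1/2}$ for each unit $e\perp\ts$. Moreover, $\pi(m^2)\ge c/d$.
\end{lemma}
\begin{proof}
A good step has length at most $CL\tau^{-1/2}$. It also satisfies $|m^+|\le2|m|+d^{-1/2}$, because
\begin{equation}\label{eq:star}
|\ts\cdot g_z|\le CL(L+\sqrt d\,|m|).
\end{equation}
Applying Lemma~\ref{lem:lyap} between such steps proves the upper bounds.

For the lower bound, consider one $Q_\star$ step with $Y=\ts\cdot g_z$. We have $\E N^{-2}\ge1-C/\tau$ and $|\E N^{-2}Y|\le C|m|+C/\tau$. The label noise gives $\E N^{-2}Y^2\ge c(1-m^2)-C/\tau$. Hence $\E(m^+)^2\ge(1-C/\tau)m^2+c'/(\tau d)$. The claim follows by induction from $\mu(m^2)=1/d$.
\end{proof}

Summing $N_t\theta_{t+1}=\theta_t+\eta g_t$ and its outer square over $t$ gives
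\begin{equation}\label{eq:tele}
\hat u=\frac1T\sum_{t<T}g_t+\frac{\theta_0-\theta_T}{\eta T},\qquad
\hat A=\frac1T\sum_{t<T}(g_t\theta_t^\top+\theta_tg_t^\top)+\frac{\theta_0\theta_0^\top-\theta_T\theta_T^\top}{\eta T}.
\end{equation}
The boundary terms are $o(d^{-k/2})$. Let $F_z(\theta)$ be either $g_z(\theta)$ or $g_z(\theta)\theta^\top$. Put $\bar F=\E F_z$ and $\tilde f=\frac1n\sum_i(F_{z_i}-\bar F)$.

\begin{proposition}\label{prop:red}
Let $J=8k$ and $E_j=\pi((VG)^j\tilde f)$. Then $\E\|E_j\|_F\preceq\tau^j\sqrt d\,n^{-(j+1)/2}$, and
\[
\frac1T\sum_{t<T}F_{z_{i_t}}(\theta_t)=\pi(\bar F)+\sum_{j<J}E_j+o_P(d^{-k/2}).
\]
\end{proposition}
\begin{proof}
Let $f=\bar F+\tilde f$. The left side differs from $\avg f$ by a martingale average of size $O_P(\sqrt{d/T})$.

The function $(VG)^j\tilde f$ is a V-statistic of order $j+1$ with kernel $V_{z_1}G\cdots V_{z_j}G(F_{z_{j+1}}-\bar F)$. This kernel is centered in each argument and has norm $\preceq\tau^j\sqrt d$ on good samples. Lemma~\ref{lem:vstat} with $|\Theta|=1$ gives the bound on $E_j$. Similarly, $(VG)^j\bar F$ has a centered kernel of order $j$ and norm $\preceq\tau^j$. By regularity, suprema over the sphere reduce to a net with $\log|\Theta|=O(d\log d)$. Hence
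\[
\E\|h_j\|_\infty\preceq\sqrt d\,(\tau\sqrt{d/n})^j\le d^{1/2-j/8}.
\]
So $\avg{h_J}$ and $\mathcal E$ in Lemma~\ref{lem:exp} are $o_P(d^{-k/2})$.

Finally, $\|\bar F\|_F\le C|m|^{k-1}$. By Lemma~\ref{lem:path}, the kernel of $\pi((VG)^j\bar F)$ has norm $\preceq\tau^jd^{-(k-1)/2}$ on good samples. For $j\ge1$, Lemma~\ref{lem:vstat} then shows that this term is $o_P(d^{-k/2})$.
\end{proof}

We will repeatedly use $\E[y^2\mid x]\le C$ and the bound $\iint|q|^p\,d\pi\,d\pi\le C_pd^{-p/2}$, which follows from Lemmas~\ref{lem:basic}(b) and~\ref{lem:path}.

\section{Proof of the Odd $k^\star$ Case}

\begin{proof}[Proof of Theorem~\ref{thm:odd}]
Take $F_z=g_z$. By symmetry, $\pi(\bar g)=\lambda\ts$, where
\[
\lambda=\pi\big(K(m)(1-m^2)\big)=kc_k^2\,\pi(m^{k-1})+O(d^{-k/2}).
\]
Since $k-1$ is even, Lemma~\ref{lem:path} and Jensen's inequality give $\lambda\asymp d^{-(k-1)/2}$.

The term $E_0$ is a centered average of copies of
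\[
\pi(g_z)=yx\,\pi(\sigma'(\theta\cdot x))-y\,\pi(\varsigma(\theta\cdot x)\theta).
\]
By Lemma~\ref{lem:basic}(a), both integrals against $\pi$ have second moment $O(d^{-(k-1)/2})$. Since $\|x\|^2\le4d$ and $|x_\star|\le L$ w.o.p.,
\[
\E\|E_0\|^2\le Cd^{-(k-3)/2}/n\asymp\lambda^2d^{(k+1)/2}/n,\qquad \E(\ts\cdot E_0)^2\preceq d^{-(k-1)/2}/n\le Cd^{-1/2}\lambda^2 .
\]
For $j\ge1$, we have $\E\|E_j\|\preceq\tau\sqrt d/n\le\tau d^{-1/4}\cdot d^{-(k-3)/4}n^{-1/2}$, which is smaller than the bound on $E_0$. By \eqref{eq:star} and Lemma~\ref{lem:path}, the kernel of $\ts\cdot E_j$ is $\preceq\tau^j$ on good samples. Lemma~\ref{lem:vstat} gives $\E|\ts\cdot E_j|\preceq\tau/n\le C\tau d^{-1/2}\lambda$.

By \eqref{eq:tele} and Proposition~\ref{prop:red}, we conclude that $\hat u\cdot\ts=\lambda(1+o_P(1))$ and $\|\hat u-\lambda\ts\|/\lambda=O_P(\sqrt{d^{(k+1)/2}/n})+o_P(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:boost}]
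With $n=\lceil d^{k/2}\rceil$, the initial correlation is at least $c_pd^{-1/4}$ with probability $1-p/2$. Put $\beta=\Delta/8$ and $\underline m_l=(1+\beta^2)^lc_pd^{-1/4}$. For each $l\ge0$ with $\underline m_l<1$, let $\hat g$ be the mean of $g_z(\theta)$ over $B_l=\lceil C_1(l+1)^2d\,\underline m_l^{-2(k-2)}\rceil$ fresh samples, and update
\[
\theta\leftarrow(\theta+\beta\hat g/\|\hat g\|)/\sqrt{1+\beta^2}.
\]
There are $O(\log d)$ steps, and $\sum_lB_l=O(d^{k/2})$. It suffices to show inductively that $m_l\ge\min(\underline m_l,\cos\Delta)$.

Write $m=m_l=\cos\psi$. If $\sin\psi\le\Delta/2$, the next angle is at most $\psi+\beta\le\Delta$. Otherwise, $\bar g=Se$, where $e$ is the unit tangent toward $\ts$ and $S\ge c\Delta m^{k-1}$. Since $m\ge\underline m_l/2$, Chebyshev's inequality gives
\[
\|\hat g-\bar g\|\le S/(2m),\qquad |e\cdot(\hat g-\bar g)|\le S/4,
\]
except with probability $C_\Delta/(C_1(l+1)^2)$. On this event $e\cdot\hat g/\|\hat g\|\ge m/2$. Hence $m_{l+1}\ge m(1+2\beta^2)/\sqrt{1+\beta^2}\ge(1+\beta^2)m$. For large $C_1$, the failure probabilities sum to at most $p/2$.
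\end{proof}

\section{Proof of the Even $k^\star$ Case}\label{app:even}

Here $k\ge4$ and $F_z=g_z\theta^\top$, which has trace zero. For a signed measure $\rho$,
\begin{equation}\label{eq:split}
\rho(F_z)=y\,x\,w_\rho(x)^\top-yB_\rho(x),\qquad w_\rho(x)=\rho(\sigma'(\theta\cdot x)\theta),\qquad B_\rho(x)=\rho(\varsigma(\theta\cdot x)\theta\theta^\top).
\end{equation}
Lemma~\ref{lem:basic}(a) gives
\begin{equation}\label{eq:wB}
\E_x\|w_\rho\|^2+\E_x\|B_\rho\|_F^2\le C\iint|q|^k\,d|\rho|\,d|\rho| .
\end{equation}

\begin{lemma}\label{lem:E0}
$\|E_0\|=O_P(d^{-k/4}n^{-1/2})+o_P(d^{-k/2})$.
\end{lemma}
\begin{proof}
Write $x=x_\star\ts+r\zeta$, where $\zeta\perp\ts$ is a unit vector. By symmetry, $w_\pi=\beta\ts+\alpha\zeta$, where $\alpha$ and $\beta$ depend only on $(x_\star,r)$. With $s=y\alpha r$ and $\bar P=P_{\ts}^\perp/(d-1)$,
\[
\pi(F_z)=s(\zeta\zeta^\top-\bar P)+\big[\,s\bar P-yB_\pi+y\beta\,x\tst+y\alpha x_\star\ts\zeta^\top\big].
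\]
We claim that each term in the bracket has mean squared Frobenius norm $O(d^{-k/2})$. Its centered average is then $O_P(d^{-k/4}n^{-1/2})$.

For the first two terms this follows from \eqref{eq:wB}, which gives $\E s^2\le Cd^{1-k/2}$. For the third, $\E\beta^2=\iint K(q)mm'\,d\pi\,d\pi$, where $m'=\theta'\cdot\ts$. Given $(m,m')$, the variable $q-mm'$ is symmetric. Since $k-1$ is odd,
\[
|\E[q^{k-1}\mid m,m']|\le C|mm'|(|mm'|+d^{-1/2})^{k-2}.
\]
Together with $K(q)=kc_k^2q^{k-1}+O(|q|^k)$, this gives $\E\beta^2\le Cd^{-k/2-1}$, as required. For the fourth, Gaussian integration by parts gives $\E x_\star^2\|w_\pi\|^2\le2\E\|w_\pi\|^2+4\E\|\partial_{x_\star}w_\pi\|^2$. The last expectation equals $\iint K'(q)q\,mm'\,d\pi\,d\pi=O(d^{-(k+1)/2})$. This proves the claim.

The $\zeta_i$ are uniform and independent of the $s_i$, and $(v\cdot\zeta)^2$ has subexponential norm $O(1/d)$ for unit $v$. Scalar Bernstein and a $1/4$-net give, w.o.p.,
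\[
\Big\|\sum_is_i(\zeta_i\zeta_i^\top-\bar P)\Big\|\le Cd^{-1/2}\Big(\sum_is_i^2\Big)^{1/2}+C\max_i|s_i| .
\]
The first term is $O_P(\sqrt n\,d^{-k/4})$. For the second, $\alpha=\pi(\sigma'(mx_\star+r\,\theta\cdot\zeta)\,\theta\cdot\zeta)$ is $O(1/d)$-Lipschitz in $(x_\star,r)$, and $\E\alpha^2\le Cd^{-2}$. So $|\alpha|\preceq1/d$ and $|s|\preceq d^{-1/2}$ on good samples. Dividing by $n\ge d^{k/2}$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:E1}
$\|E_1\|=o_P(d^{-k/2})$.
\end{lemma}
\begin{proof}
Let $\rho_z=\pi V_zG$. Then $\E\rho_z=0$ and $E_1=n^{-2}\sum_{i,j}\rho_{z_j}(F_{z_i}-\bar F)$.

\emph{Diagonal terms.} The matrix $\E\rho_z(F_z-\bar F)=\E\rho_z(F_z)$ is $\cO_\star$-invariant and traceless. Its norm is therefore the absolute value of its $(\ts,\ts)$ entry. This is $\preceq\tau d^{-1/2}$ by \eqref{eq:star} and Lemma~\ref{lem:path}. So the diagonal terms contribute a mean $\preceq\tau d^{-1/2}/n$ and an $L^2$ fluctuation $\preceq\tau\sqrt d\,n^{-3/2}$. Both are $o(1/n)$.

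\emph{Decoupling.} The sum over $i\ne j$ is four times the average, over a uniform subset $I\subseteq[n]$, of the sum over $i\in I$ and $j\notin I$. Fix $I$ and put $\rho=\frac1n\sum_{j\notin I}\rho_{z_j}$. It suffices to show that $\frac1n\sum_{i\in I}\rho(F_{z_i}-\bar F)$ has expected norm $o(1/n)$, uniformly in $I$.

For good $z$, the measure $|\rho_z|$ is dominated by a sum of $2t_0$ laws of the type in Lemma~\ref{lem:path}. Each is invariant under the maps fixing $\ts$ and $x$. Lemma~\ref{lem:basic}(b) and H\"older's inequality give
\begin{equation}\label{eq:ov}
\iint|q|^k\,d|\rho_z|\,d|\rho_z|\preceq\tau^{2-k},\qquad \iint|q|^{k-1}|mm'|\,d|\rho_z|\,d|\rho_z|\preceq\tau^{3-k}/d .
\end{equation}
By \eqref{eq:wB} and orthogonality in both $i$ and $j$, the $B_\rho$ part of \eqref{eq:split} contributes $\preceq1/(\tau n)$ in $L^2$.

\emph{The sum over $j$.} Define $\cC_\rho:\R^d\to L^2(\mathcal N(0,I_d))$ by $\cC_\rho v=v\cdot w_\rho$, and write $\cC_z=\cC_{\rho_z}$. Then $\|\cC_z\|\le Ct_0$ and $\E\cC_z=0$. By \eqref{eq:ov}, $\E\|\cC_z\|_F^2\preceq\tau^{-2}$ and $\E\|\cC_z\ts\|^2\preceq1/(\tau d)$. The matrix $\E\cC_z^*\cC_z$ is $\cO_\star$-invariant, so its norm is $\preceq1/(\tau d)$.

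For $\E\cC_z\cC_z^*$ we use a multiplicity argument in the style of \citep{SX}. This operator commutes with $\cO_\star$. Let $\Pi$ be the projection onto invariant functions. Every irreducible subspace of $\ker\Pi$ is a copy of the spherical harmonics of some positive degree on $S^{d-2}$, so it has dimension at least $d-1$. Each eigenvalue on $\ker\Pi$ is thus at most $\E\|\cC_z\|_F^2/(d-1)$. On the range of $\Pi$, with $O$ uniform in $\cO_\star$,
\[
\|\Pi\,\sigma'(\theta\cdot x)\|_{L^2}^2=\E_OK(\theta\cdot O\theta)\le C(m^2+d^{-1/2})^{k-1}.
\]
Hence $\E\|\Pi\cC_z\|_F^2\preceq\tau^2d^{-3/2}\le1/(\tau d)$. Lemma~\ref{lem:bern} now gives, w.o.p.,
\[
\|\cC_\rho\|\preceq(\tau dn)^{-1/2}+\tau/n .
\]
For each fixed $x$, the same lemma gives $\|w_\rho(x)\|\preceq\tau/\sqrt n$ w.o.p.

\emph{The sum over $i$.} Condition on $\rho$. Truncate $X=yxw_\rho(x)^\top$ to good samples that satisfy the last bound. By Fubini's theorem, the truncation has a negligible effect, w.o.p.\ over $\rho$. We have $\|X\|\preceq\tau\sqrt{d/n}$. Up to negligible terms, $\|\E XX^\top\|\preceq\|\cC_\rho\|_F^2\le d\|\cC_\rho\|^2$ and $\|\E X^\top X\|\preceq d\|\cC_\rho\|^2$. By Lemma~\ref{lem:bern}, w.o.p.,
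\[
\frac1n\Big\|\sum_{i\in I}(X_i-\E X_i)\Big\|\preceq\sqrt{\frac dn}\Big(\|\cC_\rho\|+\frac\tau n\Big)\preceq\frac1n\Big(\tau^{-1/2}+\tau\sqrt{d/n}\Big).
\]
This is $o(1/n)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:even}]
The matrix $\pi(\bar F)$ is invariant and traceless, so it equals $\lambda(\ts\tst-\bar P)$. Here $\lambda=\pi(K(m)m(1-m^2))\asymp d^{-k/2}$, by Lemma~\ref{lem:path} and Jensen's inequality. For $j\ge2$,
\[
\E\|E_j\|_F\preceq\tau^2\sqrt d\,n^{-3/2}\le d^{-1/4}/n,
\]
since $n\ge d^2$. Combining \eqref{eq:tele}, Proposition~\ref{prop:red} and the two lemmas gives
\[
\|\hat A-2\pi(\bar F)\|/\lambda=O_P\big(\sqrt{d^{k/2}/n}\big)+o_P(1).
\]
The Davis--Kahan theorem completes the proof.
\end{proof}

\section{Proof for the Plain Average}

We assume the hypotheses of Theorem~\ref{thm:plain}, and take $Q=Q_0$ and $f(\theta)=\theta$. Put
\[
\epsilon=1/\eta,\qquad a=\sqrt\tau,\qquad \kappa=1+\eta d=\sqrt d\,\omega,\qquad R=\epsilon/\kappa,\qquad \nu=d^{-(k+1)/4}\ge n^{-1/2}.
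\]
Then $\kappa\le2d^\gamma\le a\le R$, $\omega\le2d^{-3/8}$ and $\min(\tau,\epsilon)\le2R$. Moreover,
\begin{equation}\label{eq:par}
\kappa R\nu=a\sqrt d\,\nu=a\,d^{-(k-1)/4}=d^{-\gamma}.
\end{equation}
The signal in $\hat\theta$ will have size $\tau\eta\,d^{-(k-1)/2}=\nu d^{-\gamma}$. We write $\|\cdot\|_0$ for the $L^2$ norm under the null law.

\subsection{Smoothing by the Null Chain}

\begin{lemma}\label{lem:smooth}
We can write $G=G'+G''$, where both parts commute with orthogonal maps, so that for every measurable real $h$ with $|h|\le1$,
\[
|G''h|\preceq1,\qquad \|\nabla G'h\|\preceq a\epsilon,\qquad \|\nabla^2G'h\|\preceq\epsilon^2 .
\]
Here $\nabla$ and $\nabla^2$ are the spherical gradient and Hessian.
\end{lemma}
\begin{proof}
We use a discrete version of the Bismut--Elworthy--Li formula \citep{EL}. Write $Q_0=\E S_s$, where $s=y\sigma'(Z)$ and $S_s$ moves $\theta$ to the normalization of $\theta+\eta sx^\perp$, with $x^\perp\sim\mathcal N(0,P_\theta^\perp)$. These kernels commute with orthogonal maps, and hence with each other. Call $s$ \emph{moderate} if $1\le|s|\le2$. This has probability bounded below.

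For moderate $s$, the kernel $S_s(\theta,d\theta')$ has a smooth density proportional to $q^{-d}\exp(-(q^{-2}-1)/(2\eta^2s^2))1_{q>0}$. For antisymmetric $A$ with $\|A\|\le1$, let $D_Ah(\theta)=\partial_uh(e^{uA}\theta)|_{u=0}$. Differentiating the density gives $D_AS_sh(\theta)=\E[h(\theta')\Xi]$, where
\[
\Xi=(A\theta\cdot x^\perp)\Big(\frac1{\eta s}+\eta s(\|x^\perp\|^2-d)\Big),\qquad \E\Xi=0,\qquad \E\Xi^2\le C\epsilon^2 .
\]
In a product of $r$ moderate kernels, $D_A$ can be commuted to any position. So $D_AS_{s_1}\cdots S_{s_r}h=\E[h(\theta_r)\frac1r\sum_l\Xi_l]$. The $\Xi_l$ are martingale differences, so this is at most $C\epsilon/\sqrt r$ in absolute value. Splitting the product into halves bounds $D_A^2$ by $C\epsilon^2/r$. Every geodesic has the form $e^{uA}\theta$, so these estimates bound the gradient and the Hessian.

Let $G'$ be the part of $\sum_{t<t_0}\E S_{s_1}\cdots S_{s_t}$ with $t\ge L$ and at least $ct$ moderate steps. For small $c$, the rest has mass at most $2L$. Move the moderate kernels to the left and sum over $t$.
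\end{proof}

Fix a unit vector $v$ with $|v\cdot\ts|=d^{-1/2}$. Call a list $z_1,\dots,z_j$ of bounded length, with repetitions allowed, \emph{admissible} if its samples are good, $|v\cdot x_l|\le L$ for all $l$, and $|x_l\cdot x_{l'}|\le L\sqrt d$ whenever $z_l\ne z_{l'}$. For such a list, let
\[
\Omega_r=\{\theta:|\theta\cdot v|\le L^r\omega\text{ and }|\theta\cdot x_l|\le L^r\kappa\text{ for all }l\}.
\]

\begin{lemma}\label{lem:step}
Let $|h|\le1$, and let $z=z_1,z_2,\dots,z_j$ be admissible.
\begin{enumerate}
\item[(a)] $\|V_zGh\|_\infty\preceq R$.
\item[(b)] Suppose $z\notin\{z_2,\dots,z_j\}$ and $h$ is $\cO_W$-invariant for $W=\mathrm{span}(v,x_2,\dots,x_j)$. Then on $\Omega_4$,
\[
|V_zGh-\eta\,g_z\cdot\nabla G'h|\preceq\kappa,\qquad |V_zGh|\preceq a .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Since $(I-Q_0)G=I-Q_0^{t_0}$, we have $|V_zGh-(U_z-I)G'h|\preceq1$. A step has length $\preceq1/a$, so $|V_zGh|\preceq\epsilon$. Also $|V_zGh|\le2t_0$. This proves (a).

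For (b), write $G'h(\theta)=\varphi(P_W\theta)$, where $\varphi(w)=G'h(w+\sqrt{1-\|w\|^2}\,e)$ for a unit $e\perp W$. On $\|w\|\le1/2$ we have $\|\nabla\varphi\|\preceq a\epsilon$ and $\|\nabla^2\varphi\|\preceq\epsilon^2$. The distinct vectors spanning $W$ are nearly orthogonal. Hence, on $\Omega_4$, $\|P_W\theta\|\preceq\omega$ and $\|P_Wg_z\|\preceq1+\kappa\omega\le2$. As $1-1/N\preceq1/\tau$,
\[
\|P_W(\Phi_z\theta-\theta-\eta g_z)\|\preceq\omega/\tau=\eta\kappa/a,\qquad \|P_W(\Phi_z\theta-\theta)\|\preceq\eta .
\]
Taylor's formula for $\varphi$ gives the first bound. The second follows because $g_z\cdot\nabla G'h=P_Wg_z\cdot\nabla\varphi$.
\end{proof}

Define $H_\theta(z_1,\dots,z_j)=(V_{z_1}G\cdots V_{z_j}Gf)(\theta)$ and $H_\mu=\int H_\theta\,d\mu$. These kernels are bounded by $(2t_0)^j$, and they have mean zero in each argument under the null law.

\begin{lemma}\label{lem:kernel}
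Let $\cP$ be a partition of $[j]$ with $s$ singletons.
\begin{enumerate}
\item[(a)] If an admissible list has pattern $\cP$ and $\theta\in\Omega_3$, then $|v\cdot H_\theta|\preceq\omega\,a^sR^{j-s}$.
\item[(b)] Let $H^{\cP}_\mu$ be $H_\mu$ with the arguments in each block set equal. Then $\|H_\mu^{\cP}\|_0\preceq\kappa R^j$ if $s=0$, and $\|H_\mu^{\cP}\|_0\preceq\kappa^2a^{s-1}R^{j-s}$ if $s\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The kernel is a signed sum of polynomially many expectations over paths, each made of null steps and at most $j$ steps $U_{z_l}$. The latter have length $O(L\omega)$. By Lemma~\ref{lem:lyap}, a path started in $\Omega_3$, or from $\mu$, stays in $\Omega_4$ w.o.p.

Let $\Omega^{(l)}$ be the set $\Omega_4$ for the sublist $z_l,\dots,z_j$. Define
\[
\psi_{j+1}=1_{\Omega^{(j+1)}}\,v\cdot\theta,\qquad \psi_l=1_{\Omega^{(l)}}V_{z_l}G\psi_{l+1}.
\]
Then $v\cdot H_\theta-\psi_1(\theta)$ is negligible on $\Omega_3$, and $\psi_l$ is invariant under the maps fixing $v,x_l,\dots,x_j$. By Lemma~\ref{lem:step}, each singleton multiplies the supremum norm by $\preceq a$, and every other position multiplies it by $\preceq R$. This proves (a).

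By equivariance, $\|H^{\cP}_\mu\|_0=\sqrt d\,\|v\cdot H^{\cP}_\mu\|_0$. Independent null samples are admissible w.o.p., so (a) gives (b) when $s=0$.

For $s\ge1$, let $z=z_l$ be the leftmost singleton, and condition on the other samples. The signed measure $\rho=\mu V_{z_1}G\cdots V_{z_{l-1}}G$ and the function $\phi=G'\psi_{l+1}$ do not depend on $z$. The total variation of $\rho$ is $\preceq R^{l-1}$ by Lemma~\ref{lem:step}(a). Its product with $\|\psi_{l+1}\|_\infty$ is therefore $\preceq B:=\omega a^{s-1}R^{j-s}$. Lemma~\ref{lem:step}(b) gives
\[
|v\cdot H_\mu-\eta\,\rho(g_z\cdot\nabla\phi)|\preceq\kappa B
\]
on admissible lists. Differentiating $\E[\sigma(\theta\cdot x)\sigma(\theta'\cdot x)]$ in $\theta$ and $\theta'$, and using $\E y^2=2$, gives
\[
\E_0\,\rho(g_z\cdot\nabla\phi)^2=2\iint\Big[K(q)\,\nabla\phi(\theta)\cdot\nabla\phi(\theta')+K'(q)\,(\nabla\phi(\theta)\cdot\theta')(\nabla\phi(\theta')\cdot\theta)\Big]d\rho\,d\rho .
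\]
Let $W$ be the span of $v$ and the other inputs. The measure $|\rho|$ is $\cO_W$-invariant, and $\|P_W\theta\|\preceq\omega$ outside a set of negligible mass. By Lemma~\ref{lem:basic}(b), $|q|\preceq d^{-1/2}$ outside a set of negligible mass. Also $\nabla\phi(\theta)=P_\theta^\perp\nabla\varphi$ with $\nabla\varphi\in W$, so $|\nabla\phi(\theta)\cdot\theta'|\preceq\omega\|\nabla\phi\|_\infty$ there. Since $\omega^2\le d^{-1/2}$, the integral is $\preceq d^{-(k-1)/2}(a\epsilon B)^2$. By \eqref{eq:par}, $\|v\cdot H_\mu^{\cP}\|_0\preceq(\kappa+d^{-\gamma})B$, which proves (b).
\end{proof}

\subsection{From the Null Law to the Model}

\begin{lemma}\label{lem:lr}
Let $\dim W=O(1)$ and $\|P_W\ts\|\le d^{-1/4}$. Let $H(z_1,\dots,z_r)$ have null mean zero in each argument. Suppose $H$ is either real and $\cO_W$-invariant, or $\R^d$-valued and $\cO_W$-equivariant. Then $\|\E H\|\le Cd^{-kr/4}\|H\|_0$. In the vector case with $W=\{0\}$, the bound improves by a factor $d^{-1/4}$.
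\end{lemma}
\begin{proof}
The likelihood ratio of the model with direction $u$ against the null law is
\[
\Lambda_u(z)=\sum_{l\ge0}\E[\mathsf h_l(x_\star)\mid y]\,\mathsf h_l(u\cdot x).
\]
It satisfies $\Lambda_u\le e^{C(1+|y|)}$, since $\sigma$ is bounded and $\xi$ is Gaussian. The terms $1\le l<k$ vanish by hypothesis. Thus $\E_0(\Lambda_u-1)(\Lambda_{u'}-1)=\Gamma(u\cdot u')$ with $|\Gamma(q)|\le C|q|^k$.

In the vector case, for a unit $e$ and every $O\in\cO_W$,
\[
e\cdot\E H=\E_0\Big[(Oe\cdot H)\prod_l(\Lambda_{O\ts}(z_l)-1)\Big].
\]
Average over $O$ and apply Cauchy--Schwarz. For independent uniform $O,O'$, this gives
\[
|e\cdot\E H|^2\le\|H\|_0^2\;\E\big[(Oe\cdot O'e)\,\Gamma(O\ts\cdot O'\ts)^r\big]\le Cd^{-kr/2}\|H\|_0^2,
\]
by Lemma~\ref{lem:basic}(b). The real case is the same without the factor involving $e$. If $W=\{0\}$, then $\E H$ is parallel to $\ts$, and the choice $e=\ts$ supplies one more power of the overlap.
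\end{proof}

\begin{lemma}\label{lem:ustat}
Let $H(z_1,\dots,z_\ell)\in\R^d$ be polynomially bounded and equivariant under all orthogonal maps. Suppose it has null mean zero in each of $s\ge0$ specified arguments. Let $\mathsf U(H)$ be its average over tuples of distinct samples from the model. Then
\[
\|\mathsf U(H)\|_{L^2}\preceq\nu\,d^{-k(s-1)_+/4}\|H\|_0+\text{negligible}.
\]
\end{lemma}
\begin{proof}
Take the Hoeffding decomposition $H=\sum_SH_S$ under the null law. Each $H_S$ is equivariant, and $\|H_S\|_0\le\|H\|_0$. We have $H_\emptyset=0$ by symmetry, and $H_S=0$ unless $S$ contains the specified arguments. So only $|S|\ge\max(s,1)$ occurs. The usual variance bound for U-statistics, under the model, gives
\[
\E\|\mathsf U(H_S)\|^2\le C\sum_{A\subseteq S}n^{-|A|}\,\E\big\|\E[H_S\mid z_A]\big\|^2 .
\]
By Lemma~\ref{lem:lr}, the term $A=\emptyset$ is at most $Cd^{-1/2-k|S|/2}\|H\|_0^2$. For $A\ne\emptyset$, apply that lemma with $W=\mathrm{span}(x_l:l\in A)$. W.o.p.\ its hypothesis holds and $\Lambda_{\ts}(z_l)\le L$ for all $l\in A$. Up to a negligible error, the term is thus $\preceq\nu^{2|A|}d^{-k(|S|-|A|)/2}\|H\|_0^2\le d^{-1/2-k|S|/2}\|H\|_0^2$.
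\end{proof}

\subsection{Proof of Theorem~\ref{thm:plain}}
Apply Lemma~\ref{lem:exp} with $J=\lceil(k+2)/\gamma\rceil$. Since $\|h_j\|_\infty\le(2t_0)^j$, we have $\mathcal E=o_P(\nu d^{-\gamma})$ if $C_0$ is large. Fix an orthonormal basis whose vectors $v$ all satisfy $|v\cdot\ts|=d^{-1/2}$.

\paragraph{The trajectory.}
While $|m_t|\le d^{-1/4}$, Lemma~\ref{lem:unif} and \eqref{eq:par} give $\tau\eta\|b(\theta_t)\|\preceq d^{-1/2-\gamma}$. Conditionally on the data, the stopped form of Lemma~\ref{lem:lyap} therefore applies with $\varrho=L\omega$. Use it with $e$ equal to $\ts$, to each basis vector $v$, and to each $x_i/\|x_i\|$. W.o.p., $|e\cdot\theta_t|\le L^2\omega$ for all these $e$ and all $t\le T$, up to and including the first time that $|m_t|>d^{-1/4}$. Since $L^2\omega<d^{-1/4}$, that time does not occur. This proves the last assertion of the theorem.

\paragraph{The remainder.}
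Fix $v$, and let $\Theta$ be a net of polynomially small mesh in $\{\theta:|m|,|\theta\cdot v|\le L^2\omega\}$. Let $\E_l$ integrate the $l$th argument of a kernel of order $J$ under the model. Then
\[
v\cdot H_\theta=\sum_{A\subseteq[J]}H_\theta^A,\qquad H^A_\theta=\prod_{l\in A}\E_l\prod_{l\notin A}(I-\E_l)\,(v\cdot H_\theta).
\]
The kernel $H_\theta^A$ has $j=J-|A|$ arguments and is centered in each. Consider an admissible list of these arguments with $s$ singletons, and suppose $\theta\in\Theta\cap\Omega_3$. Every term of $H_\theta^A$ integrates at least $|A|$ arguments. Bound it by Lemma~\ref{lem:lr}, with $W$ spanned by $\theta$, $v$ and the remaining inputs; here $\|P_W\ts\|\preceq\omega$. Adding independent null samples preserves admissibility and $\theta\in\Omega_3$ w.o.p., so Lemma~\ref{lem:kernel}(a) bounds the null norm. Each integrated argument costs $ad^{-k/4}\le d^{-\gamma}$. Hence
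\begin{equation}\label{eq:HA}
|H_\theta^A|\preceq d^{-\gamma|A|}a^sR^{j-s}.
\end{equation}

The condition $\theta\in\Omega_3$ depends on the data, so we truncate before symmetrizing. Multiply $H_\theta^A$ by $\prod_{l\notin A}1\{|\theta\cdot x_l|\le L^3\kappa\}$, and recenter with $\prod_{l\notin A}(I-\E_l)$. Recentering changes the truncated kernel negligibly, because $H_\theta^A$ is centered and polynomially bounded and each indicator equals one w.o.p. The new kernel satisfies \eqref{eq:HA} for every $\theta\in\Theta$ and every admissible list. All lists drawn from the data are admissible w.o.p.

By Lemma~\ref{lem:vstat} and \eqref{eq:par}, each pattern of the new V-statistic has expected maximum over $\Theta$
\[
\preceq d^{-\gamma|A|}(a\sqrt d\,\nu)^s(R\nu)^{j-s}\le d^{-\gamma J}.
\]
At net points nearest to the trajectory, all indicators equal one w.o.p. Using the regularity of $h_J$ and summing over $v$, we get $\max_{t\le T}\|h_J(\theta_t)\|=O_P(d^{2-\gamma J})=o_P(\nu d^{-\gamma})$.

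\paragraph{The terms $2\le j<J$.}
A pattern $\cP$ with $\ell$ blocks and $s$ singletons contributes to $\mu(h_j)$ a vector of norm at most $n^{\ell-j}\|\mathsf U(H_\mu^{\cP})\|$, and $n^{\ell-j}\le\nu^{j-s}$. Apply Lemmas~\ref{lem:kernel}(b) and~\ref{lem:ustat}. If $s=0$, the $L^2$ norm of the contribution is $\preceq\nu\kappa(R\nu)^j\le\nu d^{-2\gamma}$. If $s\ge1$, it is
\[
\preceq\nu\kappa^2(ad^{-k/4})^{s-1}(R\nu)^{j-s}.
\]
When $j-s\ge2$, this is at most $\nu d^{-2\gamma}$. Otherwise $s=j\ge2$, and it is at most $4d^{2\gamma-1/4}\cdot\nu d^{-\gamma}$. Since $\gamma<1/8$, all these terms are $o_P(\nu d^{-\gamma})$.

\paragraph{The main term.}
We have $\mu(h_0)=0$. By symmetry, $Q_0f=(\E_0N^{-1})f$, and $1-\E_0N^{-1}\asymp1/\tau$. So $Gf=\tau_1f$ with $\tau_1\asymp\tau$, and
\[
\mu(h_1)=\tau_1\eta\,\mu(b)+\frac{\tau_1}n\sum_ir(z_i),\qquad r(z)=\mu\big((N^{-1}-1)(\theta+\eta g_z)\big).
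\]
The vector $r(z)$ is equivariant, hence parallel to $x$. Therefore
\[
\|r(z)\|\le\mu\Big(\eta^2\|g_z\|^2\big(|\theta\cdot x|/\|x\|+\eta\|g_z\|\big)\Big),\qquad \|r\|_0\le C\omega/\tau .
\]
Truncate to $|y|\le L$ and $\|x\|\le2\sqrt d$, and apply Lemma~\ref{lem:ustat}. The sum involving $r$ has $L^2$ norm $\preceq\nu\omega$, so it is $o_P(\nu d^{-\gamma})$. Altogether,
\[
\hat\theta=\tau_1\eta\big(\mu(b)+o_P(d^{-(k-1)/2})\big).
\]
The computations of $\lambda$ and $E_0$ in the proof of Theorem~\ref{thm:odd} apply with $\mu$ in place of $\pi$. They give $\mu(b)=\lambda\ts+O_P(\lambda\sqrt{d^{(k+1)/2}/n})$ with $\lambda\asymp d^{-(k-1)/2}$. This completes the proof. \qed

\section{Proof for the Plain Second Moment}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
Here $\tau\eta\|b\|\le C\sqrt{\tau/d}\le\omega$ everywhere. By Lemmas~\ref{lem:lyap} and~\ref{lem:unif}, $\max_{t\le T}|m_t|\le L^2\omega=o(1)$ w.o.p. One step satisfies
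\[
\theta_{t+1}\theta_{t+1}^\top-\theta_t\theta_t^\top=\eta^2N_t^{-2}\big[g_tg_t^\top-\|g_t\|^2\theta_t\theta_t^\top+\eta^{-1}(g_t\theta_t^\top+\theta_tg_t^\top)\big].
\]
Let $\Sigma(\theta)$ and $\tilde b(\theta)$ be the averages over the data of $N^{-2}g_zg_z^\top$ and $N^{-2}g_z$. The left side telescopes, and it differs from its conditional mean by a bounded martingale difference. Hence
\begin{equation}\label{eq:bal}
\avg{(\tr\Sigma)\theta\theta^\top}=\avg\Sigma+\eta^{-1}\avg{\tilde b\theta^\top+\theta\tilde b^\top}+O_P(\tau d/\sqrt T).
\end{equation}
The last term is $o_P(1)$.

Let $e$ be the unit tangent at $\theta$ toward $\ts$, and put $a_0=2\E\sigma'(Z)^2$. Replacing $x_\star$ by $e\cdot x$ in the label shows that, in operator norm,
\[
\E g_zg_z^\top=a_0(P_\theta^\perp+\chi\ts\tst)+O(|m|).
\]
On good data, $1-N^{-2}\preceq1/\tau$. Also $\sqrt{d/n}\le1/\tau$. By Lemma~\ref{lem:unif}, uniformly along the trajectory,
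\[
\Sigma=a_0(P_\theta^\perp+\chi\ts\tst)+o(1),\qquad \tr\Sigma=d(a_0+o(1)),\qquad \|\tilde b\|\preceq|m|+1/\tau .
\]
By Cauchy--Schwarz and $\avg{m^2}\le\|\hat M\|$,
\[
\eta^{-1}\|\avg{\tilde b\theta^\top}\|\preceq\sqrt{\tau/d}\;d\|\hat M\|+\tau^{-1/2}(d\|\hat M\|)^{1/2}.
\]
Substituting into \eqref{eq:bal}, and using $\avg{P_\theta^\perp}=I-\hat M$, gives
\[
\|d\hat M-I-\chi\ts\tst\|\le o_P(1)\,(1+d\|\hat M\|).
\]
This first implies $d\|\hat M\|=O_P(1)$, and then the theorem.
\end{proof}

\end{document}
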